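# Sharing Backtracking States in Termination Graphs for Logic Programs with Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schneider-Kamp, Giesl, Ströder, Serebrenik, and Thiemann analyze a Prolog program with cut by building a termination graph and translating it into a cut-free program. Their main theorem says that the original program terminates if the cut-free one does. We show that this theorem is false as stated: a looping program with seven clauses has a graph whose translation terminates on every query. The cause is an Instance edge that shares a state with a pending alternative. We prove that the theorem does hold if all nested calls of predicates with cut are ground, whereas our example has one variable in such a call. A small change makes the translation sound for all programs. We also prove two lower bounds on the cost of giving up such sharing. It can force exponentially larger graphs. Moreover, if Instance edges may rename cut marks, then for every $k\ge1$, sharing states with $k+1$ goals is strictly more powerful than sharing states with at most $k$ goals.

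## 1 Introduction

Most termination provers for logic programs are designed for definite programs. Schneider-Kamp et al. (2010), cited as [SK] below, made them applicable to programs with the cut. They evaluate a program $\mathcal P$ symbolically on a class of queries, fold the evaluation into a finite *termination graph* $G$, and extract a definite program $\mathcal P_G$. Their main result (Thm. 3 of [SK]) states that for every proper graph $G$, termination of $\mathcal P_G$ implies termination of $\mathcal P$.

A node of $G$ holds a whole backtracking state, i.e., the current goal together with its pending alternatives. An Instance edge lets one node reuse the analysis of another, and the translation encodes the shared state as a single atom. We study how far this sharing can be taken and how much of it is needed.

**Example 1.** Consider the following program with the queries $\mathsf{main}(t)$, where $t$ is ground. There is no clause for $\mathsf{fail}$.

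$$
\begin{array}{ll@{\qquad}ll}
(1)&\mathsf{main}(Y)\leftarrow \mathsf p(X,Y),\mathsf q(X),\mathsf{main}(Y). &(4)&\mathsf r(\mathsf a,Y)\leftarrow\ !,\mathsf{fail}.\\
(2)&\mathsf p(X,\mathsf s(Y))\leftarrow \mathsf r(X,Y),!,\mathsf{fail}. &(5)&\mathsf r(\mathsf c,Y)\leftarrow\ !,\mathsf{fail}.\\
(3)&\mathsf p(\mathsf b,\mathsf s(0)). &(6)&\mathsf r(X,0).\\
&&(7)&\mathsf q(\mathsf b).
\end{array}
$$

The call $\mathsf r(X,0)$ fails because of Clause (4). So $\mathsf p(X,\mathsf s(0))$ succeeds with $X=\mathsf b$, and $\mathsf{main}(\mathsf s(0))$ loops. Nevertheless, this program has a termination graph whose translation terminates on all queries.

We obtain the following results for proper graphs, excluding two degenerate uses of the rules (see Def. 3).

- Thm. 3 of [SK] is false as stated (Thm. 1).
- Changing one parameter of the translation makes it sound for all programs (Thm. 2).
- The unchanged translation is sound if predicates defined with a cut are only called with ground arguments while another cut is pending (Thm. 3). By Ex. 1, one cannot allow even a single variable in such calls.
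- One could also restore soundness by sharing only states without alternatives. This can increase the number of nodes from $O(\ell^2)$ to $2^\ell$ (Thm. 4). If marks may be renamed, the number of goals in a shared state gives a strict hierarchy, already for programs with one cut (Thm. 5).

Earlier work on the limits of the method concerns incompleteness. [SK] point out that $\mathcal P_G$ can loop although $\mathcal P$ terminates. Ströder et al. (2010) improve the precision by generating dependency triples. Giesl et al. (2012) generate term rewrite systems and attach a separate substitution to each goal of a state. We know of no earlier counterexample to the soundness theorem, and of no lower bounds in terms of the number of shared goals. Our proof of Thm. 3 replaces an evaluation by a ground one. This is close in spirit to the *witness properties* of Andrews (2003), who showed that the cut destroys the correspondence between a query and its ground instances, and that a mode restriction recovers it. We restrict only nested calls, and we preserve the depth of derivations instead of success and failure.

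Sect. 2 recalls the method and Sect. 3 gives the counterexample. Sect. 4 and 5 prove the two soundness theorems, and Sect. 6 proves the lower bounds.

## 2 Derivations and Termination Graphs

We follow Apt (1997) for definite programs, LD-derivations, and lifting. The signature contains a constant. Atoms are terms, and terms contain no cuts. A *goal* is a sequence of atoms and marked cuts $!_m$, and $\Box$ is the empty goal. A *program* is a sequence of clauses $c_i=H_i\leftarrow B_i$.

A *state* is a sequence of goals, labeled goals $Q^i_m$, and marks $?_m$, separated by "$\mid$". The empty state is $\varepsilon$. As in Sect. 4 of [SK], marks $?_m$ at either end of a state are deleted at once.

**Definition 1 (Run).** A *run* is a sequence of the following steps.

- Suc: $\ \Box\mid S\ \to\ S$.
- Case: $\ t,Q\mid S\ \to\ (t,Q)^{i_1}_m\mid\dots\mid(t,Q)^{i_k}_m\mid{?_m}\mid S$. Here $t$ is a non-variable atom, $c_{i_1},\dots,c_{i_k}$ are the clauses for its predicate in program order, and $m$ exceeds all marks in the state.
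- Eval: $\ (t,Q)^i_m\mid S\ \to\ (B_i[!/!_m],Q)\theta\mid S$, where $c_i$ is renamed apart and $\theta$ is an idempotent mgu of $t$ and $H_i$.
- Backtrack: $\ (t,Q)^i_m\mid S\ \to\ S$ if there is no such mgu.
- Cut: $\ !_m,Q\mid S\mid{?_m}\mid S'\ \to\ Q\mid{?_m}\mid S'$. If $?_m$ does not occur, the result is $Q$.

The names of the marks do not affect the behavior of a run. A Case step is also termed a *call*, and the cuts introduced by its alternatives *belong* to it. The goals produced by a step *descend* from the goal they replace. Runs that start with an atom have two standard properties.

**(F1)** Only the first goal of a state can be unlabeled. The marks of the labeled goals weakly decrease from left to right, and each $?_m$ occurs at most once.

**(F2)** Executing a cut removes exactly the other goals that descend from the call to which the cut belongs.

A *trace* is a finite run whose last state begins with an unlabeled goal. This goal and its ancestors form the *main branch*. So every state of a trace has exactly one *main goal*. The *depth* of a trace is the number of Eval steps on its main branch. A trace is *successful* if its last main goal is $\Box$. By König's lemma, an infinite run has an infinite branch, and this branch has infinitely many Eval steps. Hence an infinite run has traces of every depth as prefixes.

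A ground substitution $\Theta$ *solves* $\theta$ if $\theta\Theta=\Theta$. It then solves all compositions of substitutions that it solves. The mgu's $\theta_1,\dots,\theta_N$ along a finite branch always have a common solution, namely $\theta_1\cdots\theta_N$ followed by any grounding substitution.

To represent classes of queries, one uses *abstract variables*. An *abstract state* is a state over abstract variables with a *knowledge base* $(\mathcal G,\mathcal U)$. Here $\mathcal G$ is a set of abstract variables, and $\mathcal U$ is a set of pairs $(t,H)$ of an abstract term and a clause head. A *concretization* $\gamma$ maps abstract variables to ordinary terms. It must be ground on $\mathcal G$, and for $(t,H)\in\mathcal U$, the term $t\gamma$ must not unify with $H$.

As usual, $H$ is renamed apart in this test. The same reading is needed in Ex. 7 of [SK], where $T_5\ne0$ is inferred from the pair $(\mathsf{div}(T_5,T_6,T_3),\mathsf{div}(0,Y,Z))$ although $T_3\notin\mathcal G$.

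**Definition 2 (Abstract Rules).** Suc, Case, and Cut work as in Def. 1. The other rules are as follows. The knowledge base is inherited unless stated otherwise, and information may always be dropped from it.

- Backtrack removes the first goal $(t,Q)^i_m$ if $t\gamma$ unifies with $H_i$ for no concretization $\gamma$.
- Eval applies to $(t,Q)^i_m\mid S$ if $t$ and $H_i$ have an mgu $\sigma$. We choose $\sigma$ to map the variables of $t,Q,c_i,\mathcal G$, and possibly other old variables, to terms over new abstract variables.
  - The left child is $(B_i[!/!_m],Q)\sigma\mid S\sigma|_{\mathcal G}$. Its knowledge base consists of the variables of $\mathcal G\sigma$ and the pairs $\mathcal U\sigma|_{\mathcal G}$. The left edge has *label* $\sigma$ and *mark* $m$.
  - The right child is $S$, with $(t,H_i)$ added to $\mathcal U$.
- Parallel divides $S\mid S'$ into $S$ and $S'$. It is forbidden if some $?_m$ occurs in $S'$, neither first nor last, while $S$ contains $!_m$ or a goal $Q^i_m$ such that $B_i$ has a cut.
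- Split divides a state with the single unlabeled goal $t,Q$ into the left child $t$ and the right child $Q\mu$. The label $\mu$ of the right edge renames the node's variables outside $\mathcal G$ to new ones. The right child has the pairs $\mathcal U\mu$. Its set $\mathcal G$ may be extended by variables $T\mu$ such that $T$ is ground after every successful trace of a concretization of $t$.
- Instance leads from $S;(\mathcal G,\mathcal U)$ to a new or existing node $S';(\mathcal G',\mathcal U')$. It requires a label $\mu$ with $S=S'\mu$ and $\mathcal U'\mu\subseteq\mathcal U$, such that all variables of $\mathcal G'\mu$ are in $\mathcal G$.

We also allow Instance to rename marks in an order-preserving way. This is more liberal than [SK], and among our constructions only Thm. 5(b) uses it. In [SK], Split also turns the clause variables in $\mathcal U$ into new abstract variables. This only weakens $\mathcal U$, since any ground values for them keep the pairs non-unifiable, and it affects none of our arguments.

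**Definition 3 (Termination Graph).** A *termination graph* is a finite graph built by these rules from a root $p(T_1,\dots,T_r);(\mathcal G,\varnothing)$. It has no cycle of Instance edges only. We consider only *proper* graphs, where all leaves are $\varepsilon$. We exclude two degenerate cases: the parts in Parallel and Split must be non-empty, and no Instance edge may lead to a Suc node. (Otherwise Def. 4 could produce the clause head $\Box$.)

Nodes are named after the rule applied to them. The edges other than Instance edges form a forest. A variable is *old* at a node if it occurs in that node or on the forest path to it, and *new* otherwise. All nodes satisfy (F1).

**Definition 4 (Translation; Def. 11 and 12 of [SK]).** The *entry nodes* are the root, the targets of Instance edges, and the left children of Split nodes. A *clause path* $\pi=n_1\dots n_k$, with $k>1$, leads from an entry node to an entry, Instance, or Suc node. It uses no Instance edge and has no entry node in its interior.

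Let $Ren(n)=\Box$ for a Suc node, and let $Ren(n)=Ren(n')\mu$ for an Instance node with target $n'$ and label $\mu$. Otherwise, $Ren(n)$ is a new predicate $p_n$ applied to the variables of the state of $n$.

Let $d\in\mathbb N\cup\{\infty\}$. A left Eval edge of $\pi$ is *collected* if its mark is smaller than $d$ and smaller than the marks of all later left Eval edges of $\pi$. The substitution $\sigma_{\pi,d}$ is the composition, in path order, of

- $\mu$ for each right Split edge,
- $\sigma$ for each collected edge, and
- $\sigma|_{\mathcal G}$ for each other left Eval edge.

Define
$$Clause_d(\pi)\;=\;Ren(n_1)\sigma_{\pi,d}\leftarrow I,\ Ren(n_k).$$
Here $I$ lists the atoms $Ren(l_j)\sigma_{n_j\dots n_k,d}$ for the right Split edges $n_jn_{j+1}$ of $\pi$, where $l_j$ is the left child of $n_j$. The program $\mathcal P_G$ consists of $Clause_\infty(\pi)$ for all clause paths $\pi$. The set $\mathcal Q_G$ consists of the queries $Ren(\mathit{root})\gamma$ for all concretizations $\gamma$ of the root.

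Thm. 3 of [SK] asserts that if $\mathcal P_G$ terminates on $\mathcal Q_G$, then all concretizations of the root have finite runs.

## 3 From a Looping Program to a Terminating One

**Theorem 1 (Unsoundness).** *The program of Ex. 1 has a proper termination graph $G$ with root $\mathsf{main}(W_1);(\{W_1\},\varnothing)$ such that $\mathcal P_G$ terminates on every query, although $\mathsf{main}(\mathsf s(0))$ has an infinite run.*

*Proof.* The infinite run was described in Ex. 1. The table below gives $G$. The variables $W_i$ are in $\mathcal G$ and the $T_i$ are not. (Nothing changes if Split adds $T_2$ to $\mathcal G$.) We abbreviate
$$R(w)=(\mathsf r(T_3,w),!_2,\mathsf{fail}),\qquad F=(\mathsf{fail},!_2,\mathsf{fail}),\qquad A(w)=\mathsf p(T_1,\mathsf s(w))^3_2 .$$

| Node | State | Rule and label | Children |
|---|---|---|---|
| 1 | $\mathsf{main}(W_1)$ | Case | 2 |
| 2 | $\mathsf{main}(W_1)^1_1$ | Eval, $W_1/W_2$ | 3, $\varepsilon$ |
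| 3 | $\mathsf p(T_1,W_2),\mathsf q(T_1),\mathsf{main}(W_2)$ | Split, $T_1/T_2$ | 7, 4 |
| 4 | $\mathsf q(T_2),\mathsf{main}(W_2)$ | Case | 5 |
| 5 | $(\mathsf q(T_2),\mathsf{main}(W_2))^7_4$ | Eval, $T_2/\mathsf b,\ W_2/W_6$ | 6, $\varepsilon$ |
| 6 | $\mathsf{main}(W_6)$ | Instance, $W_1/W_6$ | 1 |
| 7 | $\mathsf p(T_1,W_2)$ | Case | 8 |
| 8 | $\mathsf p(T_1,W_2)^2_2\mid\mathsf p(T_1,W_2)^3_2$ | Eval, $T_1/T_3,\ W_2/\mathsf s(W_3)$ | 10, 9 |
| 9 | $\mathsf p(T_1,W_2)^3_2$ | Backtrack | $\varepsilon$ |
| 10 | $R(W_3)\mid A(W_3)$ | Case | 11 |
| 11 | $R(W_3)^4_3\mid R(W_3)^5_3\mid R(W_3)^6_3\mid{?_3}\mid A(W_3)$ | Eval, $T_3/\mathsf a,\ W_3/W_4$ | 12, 16 |
| 12 | $!_3,F\mid R(W_4)^5_3\mid R(W_4)^6_3\mid{?_3}\mid A(W_4)$ | Cut | 13 |
| 13 | $F\mid{?_3}\mid A(W_4)$ | Case | 14 |
| 14 | $A(W_4)$ | Eval, $T_1/\mathsf b,\ W_4/0$ | 15, $\varepsilon$ |
| 15 | $\Box$ | Suc | $\varepsilon$ |
| 16 | $R(W_3)^5_3\mid R(W_3)^6_3\mid{?_3}\mid A(W_3)$ | Eval, $T_3/\mathsf c,\ W_3/W_5$ | 17, 19 |
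| 17 | $!_3,F\mid R(W_5)^6_3\mid{?_3}\mid A(W_5)$ | Cut | 18 |
| 18 | $F\mid{?_3}\mid A(W_5)$ | Instance, $W_4/W_5$ | 13 |
| 19 | $R(W_3)^6_3\mid{?_3}\mid A(W_3)$ | Eval, $T_3/T_4,\ W_3/0$ | 20, 22 |
| 20 | $!_2,\mathsf{fail}\mid{?_3}\mid A(0)$ | Cut | 21 |
| 21 | $\mathsf{fail}$ | Case | $\varepsilon$ |
| 22 | $A(W_3)$ | Backtrack | $\varepsilon$ |

Only four steps depend on $\mathcal U$.

- Node 9 has the pair $(\mathsf p(T_1,W_2),\mathsf p(X,\mathsf s(Y)))$. So $W_2$ does not have the form $\mathsf s(\cdot)$, and Clause (3) does not apply.
- Node 22 has the pair $(\mathsf r(T_3,W_3),\mathsf r(X,0))$. So $W_3\neq0$, and again Clause (3) does not apply.
- The two Instance edges only rename a ground variable, and their targets have $\mathcal U=\varnothing$.

The entry nodes are 1, 7, and 13. The clause paths lead from 1 to 7, from 1 to 6, from 7 to 13, from 7 to 18, and from 13 to 15. On each of them the marks of the left Eval edges increase, so all these edges are collected. Thus $\mathcal P_G$ is

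$$
\begin{array}{l}
p_1(W_2)\leftarrow p_7(T_1,W_2).\\
p_1(W_6)\leftarrow p_7(\mathsf b,W_6),\ p_1(W_6).\\
p_7(\mathsf a,\mathsf s(W_4))\leftarrow p_{13}(T_1,W_4).\\
p_7(\mathsf c,\mathsf s(W_5))\leftarrow p_{13}(T_1,W_5).\\
p_{13}(\mathsf b,0).
\end{array}
$$

Only the second clause is recursive, and its atom $p_7(\mathsf b,W_6)$ unifies with no clause head. So $\mathcal P_G$ terminates on every query. ∎

The edge from 18 to 13 involves no generalization. Node 13 is built first in a depth-first construction, and the two states differ only in the name of one variable.

The graph itself describes the program correctly. The error arises in the translation. In Node 13, the binding $T_1/\mathsf a$ holds for the current goal $F$, but not for the alternative $A(W_4)$. The clause for the path from 7 to 13 imposes it on both, so the answer $\mathsf b$ is lost. Undoing the bindings of goals that have already failed would not help, because $F$ has not yet failed in Node 13.

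## 4 From Runs to Derivations of the Cut-Free Program

The example suggests collecting only those bindings that are valid for all goals of a shared state. The parameter $d$ of Def. 4 can express this.

**Definition 5 (Repaired Translation).** Let $d(n)=\infty$ if $n$ is a Suc node or has no labeled goal. Otherwise, let $d(n)$ be the least mark of a labeled goal in $n$. The program $\mathcal P'_G$ consists of $Clause_{d(n_k)}(\pi)$ for all clause paths $\pi=n_1\dots n_k$.

In our example, $d(13)=2$. The third clause becomes $p_7(T_1,\mathsf s(W_4))\leftarrow p_{13}(T_1,W_4)$, and the loop reappears.

We prove both soundness theorems by one simulation, which also covers a second kind of run. A *ground run* starts in a ground state and follows Def. 1, except that Eval uses an arbitrary ground instance of $c_i$ with head $t$. Its mgu's are the identity. All notions from Sect. 2, including (F1) and (F2), carry over.

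For a label $\tau$ in the graph, we say that a ground substitution $\delta$ solves $\tau$ if $T\tau\delta=T\delta$ for all abstract variables $T$.

**Definition 6 (Walk).** Consider a finite path in $G$ whose last node begins with an unlabeled goal. This goal stems from exactly one goal in each earlier node of the path, called the *main goal* of that node. A left Eval edge is *main* if it resolves the main goal.

A *walk* is such a path together with a ground substitution $\delta$ for each maximal part without Instance edges. It is *successful* if it ends in a Suc node. Walks are defined inductively by the following conditions.

1. For a left Eval edge, $\delta$ solves $\sigma|_{\mathcal G}$. If the edge is main, then $\delta$ solves $\sigma$.
2. For a right Split edge, $\delta$ solves $\mu$. Moreover, a successful walk from the left child is *attached* to the edge. Its first substitution agrees with $\delta$ on the variables of that child's state.
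3. For an Instance edge between parts with substitutions $\delta$ and $\delta'$, we have $T\delta'=T\mu\delta$ for all variables $T$ of the target's state.

The *weight* of a walk is the number of its left Eval edges, including those in attached walks at all levels. A walk is *exact* if $\sigma$ is solved on all these edges.

**Lemma 1 (From Traces to Walks).** *Let $\gamma$ be a concretization of a node $n$ with state $S_n$. Let $\rho$ be a trace of depth $N$ from $S_n\gamma$, and let $\Theta$ solve the mgu's on its main branch. Then there is a walk from $n$ of weight at least $N$ that starts with the same main goal as $\rho$. Its first substitution agrees with $\gamma\Theta$ on the variables that are old at $n$. It is successful if $\rho$ is.*

*The same holds if $\gamma$ is ground and $\rho$ is a trace of a ground run. In this case, the walk is exact.*

*Proof.* We use lexicographic induction on the length of $\rho$, the size of $S_n\gamma$, and the number of consecutive Instance edges starting at $n$. In each step we obtain a walk from a child of $n$ and prepend the edge to this child.

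*Instance.* The substitution $\mu\gamma$ is a concretization of the target, and it yields the same concrete state up to the names of marks. Apply the induction hypothesis there and use $\gamma\Theta$ at $n$.

*Parallel*, with parts $S$ and $S'$. If the main goal is in $S$, then it always stays in front of the goals of $S'$, so these are never evaluated. Deleting what remains of $S'$ from every state gives a trace from $S\gamma$ with the same main branch.

Now let the main goal be in $S'$, and consider the cuts executed by descendants of $S$. None of them removes all goals of $S'$, since the main goal survives. Suppose one removes some of them. Then it stops at a mark $?_m$ in the interior of $S'$. This mark was present throughout, so no call in $\rho$ has chosen $m$ so far. Hence the cut occurs in $S$ or is introduced by a goal $Q^i_m$ of $S$, which Parallel forbids. So $\rho$ reaches $S'\gamma$, and we continue with this suffix in the right child.

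*Split*, with state $t,Q$. The run evaluates $t\gamma$ with an instance of $Q\gamma$ appended to every goal. After each success of $t\gamma$, it evaluates this instance. Doing so leaves the remaining alternatives of $t\gamma$ untouched, unless a cut of $Q$ removes all of them. We obtain a run from $t\gamma$ by deleting the appended goals and replacing each completed evaluation of an instance of $Q\gamma$ by one Suc step.

If the main branch does not finish $t\gamma$, this turns $\rho$ into a trace from $t\gamma$ with the same main mgu's and no more steps. We continue in the left child.

Otherwise, the main branch passes through a goal $Q\gamma\theta$. The part of $\rho$ up to this goal gives a successful trace $\rho_1$ from $t\gamma$, and $\theta$ is the composition of its main mgu's. The rest gives a trace $\rho_2$ from $Q\gamma\theta$, as in the first case of Parallel. Neither trace is longer than $\rho$, and their depths add up to $N$.

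Extend $\gamma$ to the new variables by $T\mu\gamma'=T\gamma\theta$. Then $\gamma'$ is a concretization of the right child, because instantiation preserves non-unifiability and because the groundness information of Split is correct. (For a ground run, $\gamma'$ is ground anyway.) We have $Q\mu\gamma'=Q\gamma\theta$ and $T\mu\gamma'\Theta=T\gamma\Theta$, so $\mu$ is solved. Take the walk for $\rho_2$ and attach the walk for $\rho_1$.

*Other nodes.* If $\rho$ has no steps, take the walk consisting of $n$ and $\gamma\Theta$. If $\rho$ is successful, then $n$ is a Suc node.

Otherwise, consider the first step of $\rho$. A Suc, Case, or Cut step is matched by the rule at $n$. A Backtrack step is matched by a Backtrack edge or a right Eval edge. In these cases, $\gamma$ is a concretization of the child.

If the step is Eval, then $n$ must be an Eval node. Let the step use the variant or ground instance $c_i\nu$ and the mgu $\theta$. Then $(\gamma\cup\nu)\theta$ unifies $t$ and $H_i$. So $\gamma$ extends to the new variables such that $X\sigma\gamma'=X(\gamma\cup\nu)\theta$ on the domain of $\sigma$. For $T\in\mathcal G$ this gives $T\sigma\gamma'=T\gamma$. Hence $\gamma'$ is a concretization of the left child, and it yields the second state of $\rho$.

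Finally, $T\sigma\gamma'\Theta=T\gamma\theta\Theta$ for all abstract $T$ in the domain of $\sigma$. This equals $T\gamma\Theta$ if $T\in\mathcal G$, if the step is on the main branch, or if the run is ground. This proves Condition 1 and exactness. ∎

**Lemma 2 (From Walks to Derivations).** *Let $G$ have $K$ nodes. Let $w$ be a walk of weight $L$ from an entry or Instance node $n$, with first substitution $\delta$. Then $Ren(n)\delta$ has an LD-derivation of length at least $L/K-1$ using ground instances of clauses of $\mathcal P'_G$. If $w$ is successful, there is such a refutation of length at least $L/K$. If $w$ is exact, the same holds for $\mathcal P_G$.*

*Proof.* We use induction on the total number of edges, including those of attached walks. If there are none, then $L=0$, and $w$ is not successful because $n$ is no Suc node. If $w$ starts with an Instance edge to $n'$, then $Ren(n)\delta=Ren(n')\delta'$ and we apply the induction hypothesis.

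Otherwise, let $\pi=n_1\dots n_k$ follow $w$ up to the next entry or Instance node, or to the end of $w$ if there is none. It has at most $K$ nodes.

First suppose that $\pi$ is a clause path. We claim that every edge collected for $d(n_k)$ is main. Consider a left Eval edge with mark $m$ that is not main. By (F1), the main goal of its source is a labeled goal with a mark $m_0\le m$. There are two possibilities.

- This goal is resolved on $\pi$. Then a later left Eval edge has mark $m_0$.
- This goal is still the main goal of $n_k$. Then $n_k$ is not the end of $w$, so it is an entry or Instance node and $d(n_k)\le m_0$.

In both cases the edge is not collected, which proves the claim.

So $\delta$ solves every substitution that is composed in $Clause_{d(n_k)}(\pi)$. If $w$ is exact, this also holds for $Clause_\infty(\pi)$. The instance of the clause under $\delta$ is therefore
$$Ren(n)\delta\leftarrow Ren(l_1)\delta,\dots,Ren(l_r)\delta,\ Ren(n_k)\delta,$$
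where $l_1,\dots,l_r$ are the starting nodes of the walks attached to $\pi$. We apply this clause and refute the atoms $Ren(l_j)\delta$ by the induction hypothesis. If $n_k$ is a Suc node, we are done. Otherwise we apply the induction hypothesis to the rest of $w$. The first resolution step accounts for the at most $K$ left Eval edges of $\pi$, which gives both bounds.

Now suppose that $\pi$ is no clause path. Then it is the whole path of $w$, and $w$ is not successful. If $\pi$ has no right Split edge, then $L\le K$ and the empty derivation suffices. Otherwise, follow $\pi$ to the source of its last right Split edge and turn left. This is a clause path. Its collected edges are main by the same argument, since the only goal of a Split node is unlabeled. Its body atoms correspond exactly to the walks attached to $\pi$. Refuting them gives a derivation of length at least $1+(L-K)/K$. ∎

**Theorem 2 (Soundness of the Repaired Translation).** *Let $G$ be a termination graph for an arbitrary program $\mathcal P$. If $\mathcal P'_G$ terminates on $\mathcal Q_G$, then all concretizations of the root have finite runs.*

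*Proof.* Suppose a concretization $\gamma$ of the root has an infinite run. Then it has traces of every depth. By Lemmas 1 and 2, instances of $Ren(\mathit{root})\gamma$ have arbitrarily long derivations with ground instances of clauses of $\mathcal P'_G$. By lifting, $Ren(\mathit{root})\gamma$ has arbitrarily long LD-derivations. Its LD-tree is finitely branching, so it has an infinite one. ∎

If every Instance node consists of one unlabeled goal, then $\mathcal P'_G=\mathcal P_G$. So the original theorem holds for such graphs, which include all termination graphs drawn in [SK].

## 5 Ground Nested Calls

We now give a condition on the program under which the original translation is sound for every graph. By Lemma 2, this translation simulates exact walks. So it suffices to turn an infinite run into deep ground runs.

**Definition 7 (Nested Call).** A call on the goal $t,Q$ is *nested* if $Q$ contains a cut and some clause for the predicate of $t$ contains a cut. It is *ground* if $t$ is ground.

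**Lemma 3 (Ground Runs).** *Suppose the run from an atom $q$ is infinite and all its nested calls are ground. Then for every $N$, some ground instance of $q$ has a ground run with a trace of depth $N$.*

*Proof.* Let $\rho$ be a trace of depth $N$ from $q$. We imitate $\rho$ by a ground run. If this ground run becomes infinite at some point, we are done.

*Protected branches.* We call the main branch of $\rho$ *protected*. In addition, for every nested call that has a cut executed in $\rho$, we protect the branch from this call to the last Cut step belonging to it.

We claim that if a protected branch $\beta$ contains a nested call $\kappa$, then it contains all Cut steps of $\rho$ that belong to $\kappa$. First, $\beta$ does not end before such a step. This is clear for the main branch and for the branch of $\kappa$ itself. If $\beta$ is the branch of an earlier call, then its final cut lies behind the atom called by $\kappa$. After this cut, only one descendant of $\kappa$ is left, and it has passed all cuts of $\kappa$. So no cut of $\kappa$ is executed later.

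Thus, whenever a cut of $\kappa$ is executed, the current goal of $\beta$ is a descendant of $\kappa$ that is not discarded. By (F2), it is the goal executing the cut. This proves the claim.

It follows that of two protected branches with a common step, one contains the other. So the maximal protected branches have no steps in common. For each of them, fix a ground substitution $\Theta_\beta$ that solves its mgu's.

*Shadows.* We assign a ground *shadow* to some goals of $\rho$, from ancestors to descendants. The shadow of $q$ is $q\Theta_\beta$ for the main branch $\beta$. Case and Cut steps act on shadows in the same way as on goals. For an Eval step with clause $c_i$ on a goal whose shadow starts with $t_0$, we proceed as follows.

- If the step lies on a maximal protected branch $\beta$, resolve the shadow with the $\Theta_\beta$-instance of the clause variant used in $\rho$.
- Otherwise, if $t_0$ is an instance of $H_i$, use any ground instance of $c_i$ with head $t_0$.
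- Otherwise, the resolvent and its descendants get no shadow.

In the first case, the head of the chosen instance is indeed $t_0$. On the main branch, the shadow of every goal is its $\Theta_\beta$-instance. Any other $\beta$ starts with a call of a ground atom $t$ and ends before the atoms behind $t$ are reached. Along it, the part of the goal that stems from $t$ has its $\Theta_\beta$-instance as shadow. Both invariants are preserved because $\Theta_\beta$ solves the mgu's of $\beta$.

Since $\rho$ uses most general unifiers, every shadow is an instance of its goal. Moreover, if the first goal of a protected branch has a shadow, then all its goals do.

*The ground run.* We maintain that the goals of the ground state are the shadows of the goals in the current state of $\rho$, in the same order. A step on a goal with a shadow is imitated by the same step, except that Eval becomes Backtrack if the resolvent has no shadow. For Cut steps, the invariant follows from (F2).

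A step on a goal without a shadow needs no imitation, unless it is a cut that removes goals with shadows. In that case, the goal of the call $\kappa$ to which the cut belongs has a shadow. If $\kappa$ were nested, the Cut step would lie on its protected branch, and the cutting goal would have a shadow. So $\kappa$ is not nested, and there is no cut behind its called atom.

The shadows to be removed are exactly the descendants of $\kappa$ in the ground state, and they stand at its front. Let the ground run evaluate them with arbitrary ground clause instances. Every cut executed in this process belongs to $\kappa$ or to a call descending from it. By (F2), no other goals are affected. So either the ground run is infinite, or these goals disappear and the invariant is restored.

All goals of the main branch have shadows. Hence at the end of $\rho$, we have a trace of depth $N$ of a ground run. ∎

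**Theorem 3 (Soundness for Ground Nested Calls).** *Let $G$ be a termination graph for $\mathcal P$. Suppose that all nested calls are ground in the runs of all concretizations of the root. If $\mathcal P_G$ terminates on $\mathcal Q_G$, then all these runs are finite.*

*Proof.* Suppose a concretization $\gamma$ of the root has an infinite run. Since the root has $\mathcal U=\varnothing$, all ground instances of $\gamma$ are concretizations as well. By Lemmas 3 and 1, they give exact walks of unbounded weight. By Lemma 2, instances of $Ren(\mathit{root})\gamma$ have arbitrarily long derivations in $\mathcal P_G$. We conclude as in Thm. 2. ∎

There are no nested calls at all if the atoms in front of cuts only call cut-free parts of the program. The theorem also covers programs that use the cut only to define negation as failure and negate only ground atoms. In Ex. 1, on the other hand, the only nested calls have the form $\mathsf r(X,w)$ with $w$ ground. So Thm. 3 becomes false if nested calls may contain one variable.

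## 6 Lower Bounds on Sharing

Instead of changing the translation, one could allow Instance only on single unlabeled goals. We now show what such restrictions cost.

**Definition 8 (Width).** The *width* of a termination graph is the largest number of goals, labeled or not, in one of its Instance nodes.

Other nodes may have any number of goals. For the lower bounds, we follow ground concretizations through the graph. A *move* leads from a node with a ground concretization $\gamma$ to a child. It can

- follow an Instance edge and continue with $\mu\gamma$,
- follow either Parallel edge or a left Split edge and keep $\gamma$, or
- simulate one step of a ground run as in the proof of Lemma 1.

**Lemma 4 (Diverging Nodes).** *Suppose that moves lead from the root to a concrete state with an infinite ground run. Then neither $\mathcal P_G$ nor $\mathcal P'_G$ terminates on $\mathcal Q_G$.*

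*Proof.* Lemma 1 gives exact walks of unbounded weight from the node reached. As in its proof, we can prepend the edges of the moves and keep the walks exact. Now apply Lemma 2 and conclude as in Thm. 2. ∎

The first bound concerns the size of the graph. For $\ell\ge1$, let $\mathcal E_\ell$ be the following program, where all arguments of $\mathsf{main}$ are ground in the queries.

$$
\begin{array}{ll@{\qquad}ll}
c_1:&\mathsf{main}(X_1,\dots,X_\ell)\leftarrow\mathsf{bit}(X_1),\dots,\mathsf{bit}(X_\ell),!. & c_3:&\mathsf{bit}(0)\leftarrow\ !.\\
c_2:&\mathsf{main}(X_1,\dots,X_\ell)\leftarrow\mathsf{bit}(X_1),\dots,\mathsf{bit}(X_\ell),\mathsf{loop}. & c_4:&\mathsf{bit}(1)\leftarrow\ !.\\
&&c_5:&\mathsf{loop}\leftarrow\mathsf{loop}.
\end{array}
$$

**Theorem 4 (Exponential Gap).**

*(a) If $G$ is a termination graph for $\mathcal E_\ell$ of width at most 1 and $\mathcal P_G$ or $\mathcal P'_G$ terminates on $\mathcal Q_G$, then $G$ has at least $2^\ell$ nodes.*

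*(b) There is a termination graph of width 2 with $O(\ell^2)$ nodes for which both programs terminate. It renames no marks.*

*Proof.* (a) For $\vec a\in\{0,1\}^\ell$, simulate the run of $\mathsf{main}(\vec a)$ by moves until the cut of $c_1$ comes to the front. Up to the first Case step, the path does not depend on $\vec a$. Afterwards every state has at least two goals, so Instance and Split do not apply. The last goal is $\mathsf{main}(\vec a)^2$, which has an infinite run.

Suppose we meet a Parallel node. Its right child consists of $\mathsf{main}(\vec a)^2$, possibly preceded by the $c_4$-alternative of the current call $\mathsf{bit}(a_i)$. If this alternative is in the right child, it is not the first goal of the Parallel node. Then either $a_i=0$, or $a_i$ has not been tested yet and we reach the same node with $a_i=0$. So we may assume that the alternative fails. Then the right child has an infinite run, which contradicts Lemma 4.

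Thus after the first Case step, all these paths stay in one tree of the forest. Two of them separate at the Eval node for $c_3$ that tests the first bit on which they differ. So they end in $2^\ell$ different nodes.

(b) For $1\le i\le\ell+1$, let $D_i$ be the state
$$\mathsf{bit}(T_i),\dots,\mathsf{bit}(T_\ell),!_1\mid{?_i}\mid\dots\mid{?_2}\mid\mathsf{main}(T_1,\dots,T_\ell)^2_1,$$
with all variables ground and $\mathcal U=\varnothing$. We suppress renamings of variables. Case and Eval lead from the root to $D_1$. The right child of this Eval has no concretization, so Backtrack closes it.

For $i\le\ell$, apply Case with mark $i+1$ to $D_i$, followed by Eval for $c_3$ and, in its right child, Eval for $c_4$. After one Cut step, both left children are instances of $D_{i+1}$, with $T_i/0$ and $T_i/1$ respectively.

The remaining child is $\mathsf{main}(T_1,\dots,T_\ell)^2_1$ with the knowledge $T_i\notin\{0,1\}$. Apply Eval and split off $\mathsf{bit}(T_1),\dots,\mathsf{bit}(T_{i-1})$. Each of these atoms has a finite tree of constant size. The remaining goal starts with $\mathsf{bit}(T_i)$ and is closed by Case and two Backtrack steps. Finally, Cut and Suc close $D_{\ell+1}$.

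The graph has $O(\ell^2)$ nodes and no cycle. So both translations are non-recursive. ∎

If marks may be renamed, then no increase in size can compensate for a bound on the width. For $k\ge1$, let $\mathcal H_k$ be the following program, with the queries $\mathsf{main}(t)$ for ground $t$.

$$
\begin{array}{ll@{\qquad}ll}
c_1:&\mathsf{main}(X)\leftarrow\mathsf p(X),!. & c_4:&\mathsf p(\mathsf s^k(0))\leftarrow\mathsf{loop}.\\
c_2:&\mathsf p(0). & c_5:&\mathsf{loop}\leftarrow\mathsf{loop}.\\
c_3:&\mathsf p(\mathsf s(X))\leftarrow\mathsf p(X).
\end{array}
$$

A $c_4$-alternative that would loop is cut off $k$ recursive calls after its creation. So the graph has to keep the last $k$ of these alternatives at all times.

**Theorem 5 (Width Hierarchy).** *Let $k\geq 1$.*

*(a) For every termination graph $G$ for $\mathcal H_k$ of width at most $k$, neither $\mathcal P_G$ nor $\mathcal P'_G$ terminates on $\mathcal Q_G$.*

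*(b) If Instance may rename marks, there is a termination graph of width $k+1$ for which both terminate on $\mathcal Q_G$.*

*Proof.* (a) Start with $\mathsf{main}(\mathsf s^N(0))$. We follow the branch that uses $c_1$ and then repeatedly $c_3$, and we call its current goal the *leader*. At a Parallel node we move to the child containing the leader, and at a Split node we move left. As in Lemma 1, only finitely many Instance, Parallel, and Split moves can occur in a row.

After $c_1$ has been used, the moves proceed in rounds. Round $j$ has three phases:

1. the call of $\mathsf p(\mathsf s^{N-j+1}(0))$,
2. the removal of its $c_2$-alternative, by failed unification or by Parallel,
3. the resolution with $c_3$.

The call puts its $c_4$-alternative $e_j$ directly behind the leader. So the goals behind the leader are always alternatives $e_j$ of the most recent rounds, newest first. They disappear only when Parallel separates a suffix of them.

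The edges taken do not depend on $N$ until the $c_2$-alternative of round $N+1$ is to be removed, since all earlier unification tests have the same outcome. Letting $N$ grow, we obtain one infinite path in $G$. It contains infinitely many Instance nodes. Choose an occurrence $n$ of such a node before which at least $k$ of the $c_2$-alternatives have been removed, and let $N$ be their exact number. Then the moves for $\mathsf{main}(\mathsf s^N(0))$ reach $n$.

By then, the $k$ goals $e_{N-k+1},\dots,e_N$ have been created. But $n$ has at most $k-1$ goals besides the leader. So $e_{N-k+1}$ was separated from the leader at an earlier Parallel node. Move to the right child of that node instead. It contains only goals $e_j$. Those in front of $e_{N-k+1}$ fail, and $e_{N-k+1}$ has the argument $\mathsf s^k(0)$ and calls $\mathsf{loop}$. Now Lemma 4 applies.

(b) Write $e(t)$ for $(\mathsf p(t),!_1)^4$. We suppress all marks other than 1, as well as renamings of variables. For $0\le j\le k$, define

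$$
\begin{aligned}
C_j&=\ \mathsf p(T),!_1\mid e(\mathsf s(T))\mid\dots\mid e(\mathsf s^j(T));\quad(\{T\},\varnothing),\\
D_j&=\ (\mathsf p(T),!_1)^3\mid e(T)\mid e(\mathsf s(T))\mid\dots\mid e(\mathsf s^j(T));\quad(\{T\},\{(\mathsf p(T),\mathsf p(0))\}).
\end{aligned}
$$

Case and Eval lead from the root to $C_0$ and $\varepsilon$. To $C_j$, apply Case and then Eval for $c_2$. The left child starts with $!_1$ and is closed by Cut and Suc. The right child is $D_j$.

For $j<k$, apply Eval to $D_j$. The left child is $C_{j+1}$, after dropping $\mathcal U$. In the right child, $T$ is neither $0$ nor of the form $\mathsf s(\cdot)$, so Backtrack removes all goals.

In $D_k$, separate the last goal $e(\mathsf s^k(T))$ by Parallel. This is allowed, since the right part has no interior mark. Backtrack removes this goal because $T\neq0$. The left part has $k+1$ goals and equals $D_{k-1}$ up to an order-preserving renaming of marks. Connect it to $D_{k-1}$ by an Instance edge.

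All variables are in $\mathcal G$, so the two translations coincide. Apart from facts, they consist of
$$p_{\mathit{root}}(\mathsf s^{k-1}(T))\leftarrow p_{D_{k-1}}(T)\qquad\text{and}\qquad p_{D_{k-1}}(\mathsf s(T))\leftarrow p_{D_{k-1}}(T).$$
This program terminates on ground queries. ∎

In $\mathcal E_\ell$ and $\mathcal H_k$, all variables of a clause occur in its head, so ground runs are ordinary runs. Both lower bounds therefore exhibit a node with a non-terminating concretization in every graph that is too small or too narrow. Hence they apply to any method that proves termination of all states of the graph, whatever formalism it translates them into.

## 7 Conclusions

The translation of [SK] is unsound for graphs that share states with pending alternatives. It is sound if all nested calls are ground, or if only single unlabeled goals are shared. The second restriction can cost an exponential factor in size. When marks may be renamed, every bound on the width also loses programs. The translation of Def. 5 needs neither restriction and has one clause per clause path, like the original.

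Our counterexample concerns the theorem as published, which covers all proper termination graphs. We have not examined whether the heuristics of AProVE ever build such a graph. We also make no claim about the soundness of the later translations to dependency triples and term rewrite systems.

## References

Andrews, J. H. 2003. The witness properties and the semantics of the Prolog cut. *Theory and Practice of Logic Programming* 3(1). arXiv:cs/0201029.

Apt, K. R. 1997. *From Logic Programming to Prolog*. Prentice Hall.

Giesl, J., Ströder, T., Schneider-Kamp, P., Emmes, F., and Fuhs, C. 2012. Symbolic evaluation graphs and term rewriting: A general methodology for analyzing logic programs. In *Proc. PPDP 2012*. ACM.

[SK] Schneider-Kamp, P., Giesl, J., Ströder, T., Serebrenik, A., and Thiemann, R. 2010. Automated termination analysis for logic programs with cut. *Theory and Practice of Logic Programming* 10(4–6). arXiv:1007.4908.

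Ströder, T., Schneider-Kamp, P., and Giesl, J. 2010. Dependency triples for improving termination analysis of logic programs with cut. Technical Report AIB-2010-12, RWTH Aachen. Also in *Proc. LOPSTR 2010*.
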